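# Finite Sample Analysis of the Truncation Order in Subspace Identification of Marginally Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace identification methods (SIMs) truncate a singular value decomposition (SVD) at the system order $n_x$. We ask whether this is the right place to cut when the system has poles on the unit circle and the future horizon grows with the sample size as $f=N^\alpha$. In general it is not. On an explicit range of $\alpha$, the number of singular values that do not vanish is exactly
$$n_*=n_x+(n_u+n_y)\sum_{|\lambda|=1}\Big(\kappa_\lambda-\Big\lfloor\frac1{2\alpha}\Big\rfloor\Big)_+ ,$$
where $\kappa_\lambda$ is the size of the largest Jordan block at the pole $\lambda$. The surplus singular values come from noise, yet they exceed those of all stable modes. Hence every order below $n_*$ loses stable modes, and this includes the true order whenever $n_*>n_x$. At order $n_*$ the model is consistent, and the surplus states become unobservable copies of the unit-circle poles. The results cover PARSIM and the classical projection, with identity, N4SID or MOESP weighting.

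## I. Introduction

Since the realization algorithm of Ho and Kalman [1], state-space models have been obtained by factoring a matrix whose rank is the system order. SIMs estimate such a matrix by regression and keep its $n_x$ leading singular directions [2]. The regression is either a single projection or, in PARSIM [3], a bank of $f$ ARX models. In the asymptotic regime, singular values yield consistent order estimates for stable systems [4], and canonical variate analysis (CVA) with white inputs benefits from a longer future horizon [5]. CVA has also been adapted to cointegrated processes [6].

Finite sample guarantees for marginally stable systems were given by Tsiamis and Pappas [7] without inputs, and by He, Ziemann, Rojas and Hjalmarsson [8] for PARSIM. The extension [9] treats weighting matrices for stable systems. Like the analysis of the Ho-Kalman algorithm in [10], these results truncate at the true order and require the regression error to lie below the smallest nonzero singular value. Work on unknown orders [11]–[13] also treats the error through a bound on its norm.

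Let $\kappa$ be the size of the largest Jordan block on the unit circle. Up to logarithms, the regression bounds of [7] and [8] scale as $f^{\kappa+1/2}/\sqrt N$. If a stable mode is present, they therefore give consistency only for $\alpha<1/(2\kappa+1)$. For a double integrator this means $f<N^{1/5}$. To our knowledge, it has not been asked what the SVD contains at longer horizons, or where it should then be cut. A norm bound cannot decide this, because the error eventually exceeds the stable part of the signal.

This paper makes three contributions:

1. We show that the error has bounded rank up to a vanishing remainder, and we compute the resulting apparent order $n_*$. It rises in multiples of $n_u+n_y$ as $f$ passes the scales $N^{1/(2j)}$.
2. We prove that truncation at $n_*$ is consistent for all $\alpha<\min\{3/5,\,2/(2\kappa+1)\}$ away from these scales, even where the regression error diverges. The order $n_*$ can be read from the data.
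3. We prove that every smaller order loses stable modes. In particular, the true order fails beyond $\alpha=1/(2\kappa)$.

Two earlier ideas are related. Adding states to absorb noise is an old practice in exponential fitting [14]. Principal components of integrated data are known to produce spurious factors [15]. Neither work gives the count $n_*$ or the consistency results proved here.

Section II states the problem. Section III expands the error of a single ARX model. Section IV assembles the bank and proves the main theorems, and Section V discusses their limits.

*Notations:* $\|\cdot\|$ is the spectral norm and $X^\dagger$ the pseudo-inverse. The matrices $\underline X$ and $\overline X$ are $X$ without its last and first block row, respectively. Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $N$. The constant $c>0$ may decrease from line to line, and $N$ is always sufficiently large.

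We write $X=\tilde O(a)$ if for every $b$ there is $b'$ such that $\mathbb P(\|X\|>a\log^{b'}N)\le N^{-b}$, uniformly in all free indices. Polynomially many such bounds can thus be used at once.

## II. Preliminaries

### A. Model and Assumptions

We use the setting of [8]:
$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$. Put $A_c=A-KC$.

**Assumption 1.** The spectral radii satisfy $\rho(A)=1$ and $\rho(A_c)<1$. The pair $(A,C)$ is observable and $(A,[K\ B])$ is controllable. The sequences $e_t\sim\mathcal N(0,\sigma_e^2I)$ and $u_t\sim\mathcal N(0,\sigma_u^2I)$ are i.i.d. and mutually independent, with $\sigma_e,\sigma_u>0$.

Let $m=n_u+n_y$, $w_t=(e_t/\sigma_e,\,u_t/\sigma_u)$ and $B_w=[\sigma_eK\ \ \sigma_uB]$. We extend $w_t$ to an i.i.d. sequence on all integers.

Let $\Lambda$ be the set of eigenvalues of $A$ of modulus one. For $\lambda\in\Lambda$, let $E_\lambda$ be the spectral projector and $\kappa_\lambda$ the size of the largest Jordan block, and put $\kappa=\max_\lambda\kappa_\lambda$. Choose real coordinates with $A=\operatorname{diag}(A_\circ,A_s)$, where $A_\circ$ has spectrum $\Lambda$ and $A_s$ is stable. The subscripts $\circ$ and $s$ denote the corresponding blocks of other objects, and $n_x=n_\circ+n_s$.

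The pair $(A_\circ,K_\circ)$ is controllable. Otherwise some $\lambda\in\Lambda$ would be an eigenvalue of $A_c$.

**Assumption 2.** Fix $\bar\rho<1$ larger than $\rho(A_c)$ and $\rho(A_s)$. The past horizon is $p=\lceil\beta\log N\rceil$, with $\beta$ large enough that $\bar\rho^{\,p}\le N^{-2\kappa-2}$. The future horizon is $f=\lfloor N^\alpha\rfloor$, where
$$0<\alpha<\min\Big\{\frac35,\frac2{2\kappa+1}\Big\},\qquad \alpha\ne\frac1{2j}\quad(1\le j\le\kappa).$$

Let $\Gamma_\ell$ have block rows $C,CA,\dots,CA^{\ell-1}$, and write $\Gamma=\Gamma_f=[\Gamma_\circ\ \Gamma_s]$.

**Lemma 1.** Uniformly in $\ell\ge n_x$ and $x$,
$$\|\Gamma_\ell x\|^2\asymp\|x_s\|^2+\sum_{\lambda\in\Lambda}\sum_{k<\kappa_\lambda}\ell^{2k+1}\|C(A-\lambda I)^kE_\lambda x\|^2. \tag{2}$$

*Proof.* We have
$$CA^ix=C_sA_s^ix_s+\sum_{\lambda,k}\binom ik\lambda^{i-k}C(A-\lambda I)^kE_\lambda x.$$
Consider the sequences $\ell^{-k-1/2}\binom ik\lambda^{i-k}$ for $0\le i<\ell$. For equal $\lambda$, their inner products converge to those of nonzero multiples of the monomials in $L^2[0,1]$. For different $\lambda$ they tend to zero, by summation by parts. Their Gram matrix therefore has a positive definite limit.

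Their inner products with exponentially decaying sequences also tend to zero, and $(A_s,C_s)$ is observable. This proves (2) for large $\ell$. For each remaining $\ell$, both sides are positive definite forms by observability. ∎

In particular, for large $\ell$,
$$\|\Gamma_\ell x\|\gtrsim\|x_s\|+\sqrt\ell\,\|x_\circ\|,\qquad \|\Gamma_\ell x\|\lesssim\|\Gamma_{\lfloor\ell/4\rfloor}x\|. \tag{3}$$

### B. A Recap of PARSIM

For a signal $a_t$, let $[a_t]$ be the matrix with columns $a_t$ for $t\in\mathcal I=\{p+1,\dots,p+N\}$. Define
$$z_t=(y_{t-1},u_{t-1},\dots,y_{t-p},u_{t-p}),\qquad L=\big[\,[K\ B]\ \ A_c[K\ B]\ \cdots\ A_c^{p-1}[K\ B]\,\big].$$
Then $x_t=Lz_t+A_c^px_{t-p}$. Let $Z=[z_t]$, and let $\mathcal U_k$ stack $[u_t],\dots,[u_{t+k-1}]$. Put $H_0=I$, $H_j=CA^{j-1}K$ for $j\ge1$, and $H_j=0$ for $j<0$. For $1\le i\le k\le f$ and a suitable matrix $G_{ik}$,
$$[y_{t+i-1}]=CA^{i-1}LZ+G_{ik}\,\mathcal U_k+V_i+CA^{i-1}A_c^p[x_{t-p}],\qquad V_i=\sum_{l=0}^{i-1}H_{i-1-l}[e_{t+l}]. \tag{4}$$

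Let $\hat{\mathcal H}_i$ be the least-squares coefficient of $Z$ when $[y_{t+i-1}]$ is regressed on $Z$ and $\mathcal U_k$. PARSIM takes $k=i$, and the classical projection amounts to $k=f$. Both choices are covered below. Stacking the $\hat{\mathcal H}_i$ gives the estimate $\hat{\mathcal H}$ of $\Gamma L$.

The SVD is applied to $\hat{\mathcal H}W$, where $W$ is one of
$$I,\qquad (ZZ^\top/N)^{1/2},\qquad (Z\Pi^\perp_{\mathcal U_f}Z^\top/N)^{1/2}.$$
Here $\Pi^\perp_{\mathcal U_f}$ projects out the rows of $\mathcal U_f$. These are the weights of [8], N4SID and MOESP, respectively.

Let $U_r$ contain the $r$ leading left singular vectors, let $D_r$ be the diagonal matrix of their singular values, and put $P_r=U_rU_r^\top$. The *realization of order $r$* is
$$\hat\Gamma=U_rD_r^{1/2},\qquad \hat L=\hat\Gamma^\dagger\hat{\mathcal H},\qquad \hat A=\underline{\hat\Gamma}^\dagger\,\overline{\hat\Gamma}.$$
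The matrix $\hat C$ is the first block row of $\hat\Gamma$, and $[\hat K\ \hat B]$ consists of the first $m$ columns of $\hat L$.

### C. Problem and Roadmap

We seek the smallest order $r$ that recovers the system. Define
$$h=\min\Big\{\kappa,\Big\lfloor\frac1{2\alpha}\Big\rfloor\Big\},\qquad \pi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)^{(\kappa_\lambda-h)_+}=\sum_{a=0}^q\pi_az^a,$$
$$\nu=mq,\qquad n_*=n_x+\nu,\qquad n_\bullet=n_\circ+\nu .$$
The polynomial $\pi$ is real. Let $A_\pi$ be the companion matrix representing multiplication by $z$ modulo $\pi$ in the basis $1,\dots,z^{q-1}$. Set
$$A_g=A_\pi\otimes I_m,\qquad B_g=[I_m\ 0\ \cdots\ 0]^\top,\qquad A_*=\operatorname{diag}(A,A_g).$$
Blocks of dimension zero are omitted. The accuracy will be
$$\epsilon=\frac{f^{\max\{h,1/2\}}}{\sqrt N}+\frac{f^{\kappa+1/2}}N\Big(1+\frac f{\sqrt N}\Big). \tag{5}$$
Assumption 2 gives $\epsilon\le N^{-c}$. It also gives $(h+1)\alpha>1/2$ whenever $\nu>0$.

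We first linearize each regression. We then factor $\hat{\mathcal H}$ through dimension $n_*$ and bound both factors from below. Three standard results are used.

- **Hypercontractivity** [19]. A polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_{L^b}\le(b-1)^{k/2}\|Q\|_{L^2}$ for $b\ge2$. Hence $Q=\tilde O(\|Q\|_{L^2})$ for bounded $k$.
- **Self-normalized bound** [18]. Let $a_t$ be predictable, let $\eta_t$ be adapted and conditionally standard Gaussian, and put $V=I+\sum a_ta_t^\top$. With probability at least $1-\delta$, $\|V^{-1/2}\sum a_t\eta_t\|^2\le\log\det V+2\log(1/\delta)$.
- **Eigenvalue perturbation** [20, Ch. VIII]. The eigenvalues of $n\times n$ matrices $X,Y$ can be matched within distance $4(\|X\|+\|Y\|)^{1-1/n}\|X-Y\|^{1/n}$.

## III. Finite Sample Analysis of Each ARX Model

### A. Persistence of Excitation

As is customary for regressions with unit roots [16], we separate stationary from nonstationary regressors.

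Run the predictor $\hat x_{\tau+1}=A_c\hat x_\tau+Ky_\tau+Bu_\tau$ through the window $z_t$, starting from $\hat x_{t-p}=0$. Let $Mz_t$ list the pairs $((y_\tau-C\hat x_\tau)/\sigma_e,\ u_\tau/\sigma_u)$ for $\tau=t-1,\dots,t-p$. For any noise values and any state $x_{t-p}$,
$$Mz_t=(w_{t-1},\dots,w_{t-p})+\Upsilon x_{t-p}, \tag{6}$$
where block $j$ of $\Upsilon=[\Upsilon_\circ\ \Upsilon_s]$ stacks $CA_c^{p-j}/\sigma_e$ and $0$. The matrices $M$, $\Upsilon$ and $L$ are bounded. Also $\sigma_{\min}(\Upsilon)\gtrsim1$, because $(A_c,C)$ is observable.

Let the columns of $J$ be an orthonormal basis of $\operatorname{range}(\Upsilon_\circ)^\perp$, and let $\mathcal C=[B_{w,s}\ \cdots\ A_s^{p-1}B_{w,s}]$. Define
$$\Sigma=I+J^\top\Upsilon_s\mathcal C\mathcal C^\top\Upsilon_s^\top J,\qquad F=\Sigma^{-1/2}J^\top M,$$
$$\Psi=[\Psi_1\ \cdots\ \Psi_{2p}]=\Sigma^{-1/2}J^\top[\,I\ \ \Upsilon_s\mathcal C\,],\qquad \zeta_t=\sum_{j=1}^{2p}\Psi_jw_{t-j}.$$
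Then $F$ is bounded and $\Psi\Psi^\top=I$. By (6), $Fz_t-\zeta_t$ is $\tilde O(1)$ for $t\le2p$ and $\tilde O(\bar\rho^{\,p})$ afterwards. Thus
$$\sum_{t\in\mathcal I}\|Fz_t-\zeta_t\|=\tilde O(1). \tag{7}$$

The new regressors are $S=FZ$ and $\Xi=L_\circ Z=[x_{\circ,t}]+\tilde O(N^{-2})$. Together they have $mp$ rows, as does $Z$. Let $\Phi$ stack the three blocks
$$S/\sqrt N,\qquad \Phi_\Xi=(\Xi\Xi^\top)^{-1/2}\Xi,\qquad \mathcal U_k/(\sigma_u\sqrt N).$$

**Lemma 2.** The following bounds hold.

(a) $(\Xi\Xi^\top)^{-1/2}=\tilde O(1/N)$.

(b) $[w_{t+l}]\Phi_\Xi^\top=\tilde O(1)$ for $-2p\le l<f$.

(c) $\Phi\Phi^\top=I+\mathcal E$ with $\mathcal E=\tilde O(\sqrt{f/N})$. The leading $mp\times mp$ block of $\mathcal E$ is $\tilde O(N^{-1/2})$.

*Proof.* (a) We use a small-ball argument in the manner of [17]. Let $\ell=\lfloor N/\log^2N\rfloor$ and fix a unit vector $v$. For $t>\ell$, given the noise before time $t-\ell$, the variable $v^\top x_{\circ,t}$ is Gaussian. Its variance is $\gtrsim\ell$, by (3) applied to $(A_\circ^\top,K_\circ^\top)$. Its square therefore exceeds $c\ell$ with conditional probability at least $1/2$.

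Each residue class modulo $\ell$ contains $\asymp\log^2N$ such times. By Azuma's inequality, at least a quarter of them have this property, except with probability $e^{-c\log^2N}$. Take a union bound over the classes and over a net of mesh $N^{-\kappa}$ on the unit sphere of $\mathbb R^{n_\circ}$. Since $[x_t]=\tilde O(N^\kappa)$, we obtain $\Xi\Xi^\top\succcurlyeq cN\ell I$.

(b) Let $\Xi'=[A_\circ^{2p}x_{\circ,t-2p}]$, with $x_\tau=0$ for $\tau\le1$. Its columns are predictable for $w_{t+l}$, so
$$[w_{t+l}]\Xi'^\top(I+\Xi'\Xi'^\top)^{-1/2}=\tilde O(1).$$
Moreover $\Xi-\Xi'=\tilde O(\sqrt N)$. By (a), this gives $I+\Xi'\Xi'^\top\preccurlyeq2\,\Xi\Xi^\top$ and $[w_{t+l}](\Xi-\Xi')^\top(\Xi\Xi^\top)^{-1/2}=\tilde O(1)$. Claim (b) follows.

(c) We have $[w_{t+l}][w_{t+l'}]^\top=N\delta_{ll'}I+\tilde O(\sqrt N)$. Together with (b) and (7), this handles every block except $\mathcal U_k\mathcal U_k^\top$.

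For that block it suffices to take $k=f$; a related estimate appears in [10]. Pad the finite input sequence with zeros and append the $2(f-1)$ incomplete columns to $\mathcal U_f$. The two appended Hankel corners are bounded by suprema of Gaussian trigonometric polynomials of degree less than $f$, so they are $\tilde O(\sqrt f)$.

The padded Gram matrix is block Toeplitz, with blocks $\hat R_j=\sum_tu_tu_{t+j}^\top$. Its distance from $\sigma_u^2NI$ is at most
$$\sup_\omega\Big\|\sum_{|j|<f}\hat R_je^{\mathrm ij\omega}-\sigma_u^2NI\Big\|.$$
At each $\omega$ the second moment is $O(fN)$, so the supremum is $\tilde O(\sqrt{fN})$. All these suprema are controlled by hypercontractivity on a polynomially fine grid. ∎

Lemma 2 shows that the bounded square matrix stacking $F$ and $L_\circ$ is invertible. Taking a Schur complement in (c) then gives
$$ZZ^\top\succcurlyeq Z\Pi^\perp_{\mathcal U_f}Z^\top\succcurlyeq cNI.$$
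Both $FZ$ and $L_sZ$ are $\tilde O(\sqrt N)$. All three weights therefore satisfy
$$W^{-1}=\tilde O(1),\qquad FW=\tilde O(1),\qquad L_sW=\tilde O(1). \tag{8}$$

### B. Stochastic Error and Truncation Bias

**Lemma 3.** We have $\hat{\mathcal H}_i=CA^{i-1}L+\Theta_iF+\Theta_i'L_\circ$, where
$$\Theta_i=\frac1NV_i[\zeta_t]^\top+\tilde O\Big(\frac{f^\kappa}N\Big(1+\frac f{\sqrt N}\Big)\Big),\qquad \Theta_i'=\tilde O\Big(\frac{f^\kappa}N\Big).$$

*Proof.* The truncation term in (4) is $\tilde O(N^{-2})$ and is absorbed in the remainders. The coefficient of $\Phi$ in the regression of $V_i$ is $d(I+\mathcal E)^{-1}$, where $d=V_i\Phi^\top$. Note that
$$\sum_{l<f}\|H_l\|\lesssim f^\kappa,\qquad \sum_{l<f}\|H_l\|^2\lesssim f^{2\kappa-1}.$$
The first sum and the estimates of Lemma 2 bound the first two blocks of $d$ by $\tilde O(f^\kappa)$. The third block has $O(f)$ entries, each with second moment $O(f^{2\kappa-1})$. Thus $d=\tilde O(f^\kappa)$, and Lemma 2(a) gives the bound on $\Theta_i'$.

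Next,
$$d(I+\mathcal E)^{-1}=d-d\mathcal E+\tilde O(f^{\kappa+1}/N),$$
and $\Theta_i$ is the first block of this expression divided by $\sqrt N$. By (7), $V_i(S-[\zeta_t])^\top=\tilde O(f^\kappa)$. It remains to show that the first block of $d\mathcal E$ is $\tilde O(f^\kappa/\sqrt N)$. By Lemma 2(c) and (7), this reduces to
$$V_i\,\mathcal U_k^\top\mathcal U_k[w_{t-j}]^\top=\tilde O(Nf^\kappa),\qquad 1\le j\le2p. \tag{9}$$

Each entry in (9) is a sum of boundedly many expressions
$$Q=\sum_{a=0}^{k-1}\sum_{l=0}^{i-1}\sum_{t,t'\in\mathcal I}b_l\,e_{t+l}\,u_{t+a}\,u_{t'+a}\,w_{t'-j}.$$
Here the four factors denote fixed scalar coordinates, and $\|b\|^2\lesssim f^{2\kappa-1}$.

Expand $Q$ in Wick products. The four times determine $(a,l,t,t')$, so the part of order four has $L^2$ norm $\lesssim N\sqrt f\|b\|$. Only three contractions are possible:

- $t'=t$, leaving $e_{t+l}\,w_{t-j}$;
- $t'=t+a+j$, leaving $e_{t+l}\,u_{t+2a+j}$;
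- $t'=t+l+j$, leaving $u_{t+a}\,u_{t+l+j+a}$.

For fixed $a$, the two remaining times determine $(t,l)$ in each case. These terms therefore have total $L^2$ norm $\lesssim f\sqrt N\|b\|$. A double contraction would require $l=-j$, which is impossible. Hence $\|Q\|_{L^2}\lesssim Nf^\kappa$, and (9) follows. ∎

## IV. The Order of the Balanced Realization

### A. Overall Error

All ARX models are fitted to the same trajectory, so their errors are built from a single sequence of sample covariances. For $k\ge1$, define the $n_y\times m$ matrices
$$\gamma_k=\frac1{\sqrt N}\sum_{t\in\mathcal I}e_{t+k}w_t^\top,\qquad \chi_k=\frac1{\sqrt N}\sum_{l=1}^kH_{k-l}\gamma_l.$$
The entries of $\gamma_1,\gamma_2,\dots$ are centered and uncorrelated, with variance $\sigma_e^2$. Each of the $m$ columns of $\chi_k$ is thus a response of the noise model to white noise, with the lag $k$ playing the role of time.

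Let $\mathcal X$ be the $fn_y\times\nu$ matrix whose $i$-th block row is $[\chi_i\ \cdots\ \chi_{i+q-1}]$. Put
$$R=\sum_{j=1}^{2p}A_g^{j-1}B_g\Psi_j^\top .$$

**Lemma 4.** There is a decomposition $\hat{\mathcal H}=\Gamma_*L_*+\Delta F$ with $\Delta=\tilde O(\epsilon)$ and
$$\Gamma_*=[\,\Gamma_\circ+\Theta'\ \ \ \Gamma_s\ \ \ \mathcal X\,],\qquad L_*=\begin{bmatrix}L-\mathcal KF\\ RF\end{bmatrix},$$
where $\Theta'=\tilde O(\epsilon)$ and $\mathcal K=\tilde O(N^{-1/2})$. The first block row of $\Gamma_*$ is $[C\ \ 0]+\tilde O(\epsilon)$, and
$$\overline\Gamma_*=\underline\Gamma_*A_*+\tilde O(\epsilon). \tag{10}$$

*Proof.* Shifting the summation window by $j\le2p$ gives $[e_{t+l}][w_{t-j}]^\top=\sqrt N\gamma_{l+j}+\tilde O(1)$. Also,
$$\frac1{\sqrt N}\sum_{l=0}^{i-1}H_{i-1-l}\gamma_{l+j}=\chi_{i+j-1}-CA^{i-1}\mathcal K_j,\qquad \mathcal K_j=\frac1{\sqrt N}\sum_{l=1}^{j-1}A^{j-1-l}K\gamma_l.$$
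With $\mathcal K=\sum_j\mathcal K_j\Psi_j^\top=\tilde O(N^{-1/2})$, Lemma 3 yields
$$\Theta_i=\sum_{j=1}^{2p}\chi_{i+j-1}\Psi_j^\top-CA^{i-1}\mathcal K+\tilde O(\epsilon/\sqrt f).$$

Now divide by $\pi$:
$$\sum_j\Psi_j^\top z^{j-1}=\pi(z)\sum_bQ_bz^b+\sum_{a<q}R_az^a.$$
The matrices $R_a$ are the blocks of $R$. All coefficients are bounded by a power of $p$, because the roots of $\pi$ have modulus one. With $\tilde\chi_k=\sum_a\pi_a\chi_{k+a}$, we get
$$\sum_j\chi_{i+j-1}\Psi_j^\top=\sum_{a<q}\chi_{i+a}R_a+\sum_b\tilde\chi_{i+b}Q_b.$$

For $j\ge1$, the coefficient of $\gamma_{k-j}/\sqrt N$ in $\tilde\chi_k$ is $C\pi(A)A^{j-1}K$. The other $q+1$ coefficients are bounded. Since $(A-\lambda I)^h\pi(A)E_\lambda=0$ for all $\lambda\in\Lambda$, the former coefficient is $O(j^{h-1})$ if $h\ge1$, and it decays exponentially if $h=0$. The entries of the $\gamma_l$ are uncorrelated, so
$$\tilde\chi_k=\tilde O\big(f^{\max\{h-1/2,\,0\}}/\sqrt N\big)=\tilde O(\epsilon/\sqrt f),\qquad k\le2f.$$

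Stacking the rows gives $\Theta=\mathcal XR-\Gamma\mathcal K+\tilde O(\epsilon)$ and $\Theta'=\tilde O(\epsilon)$. This proves the decomposition.

The $i$-th block row of $\overline{\mathcal X}-\underline{\mathcal X}A_g$ is $[0\ \cdots\ 0\ \ \tilde\chi_i]$, which proves (10). Finally, $\chi_1,\dots,\chi_q$ are $\tilde O(N^{-1/2})$. ∎

Lemma 4 bounds the apparent order from above. The next two lemmas show that none of the $n_*$ directions is redundant.

### B. Lower Bounds on the Two Factors

**Lemma 5.** The matrix $L_*$ has a right inverse that is $\tilde O(1)$.

*Proof.* Fix a unit vector $(x,g)\in\mathbb R^{n_x}\times\mathbb R^\nu$. The pairs $(A_s,B_{w,s})$ and $(A_g,B_g)$ are controllable and have disjoint spectra, so they are jointly controllable. Hence there is a bounded $\psi=(\psi_1,\dots,\psi_p)$, linear in $(x,g)$ and zero after its first $n_s+\nu$ blocks, such that
$$\sum_jA_s^{j-1}B_{w,s}\psi_j=x_s,\qquad \sum_jA_g^{j-1}B_g\psi_j=g.$$

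Let $\bar z$ be the window generated by (1) with $w_{t-j}=\psi_j$, from the initial state
$$x^0=\Big(A_\circ^{-p}\Big(x_\circ-\sum_jA_\circ^{j-1}B_{w,\circ}\psi_j\Big),\ 0\Big).$$
Both $x^0$ and $\bar z$ are bounded by a power of $p$. The final state is $x$, so $L\bar z=x-A_c^px^0$. By (6), $F\bar z=\Sigma^{-1/2}J^\top\psi$.

The support of $\psi$ gives $\Upsilon^\top\psi=O(\bar\rho^{\,p})$. Thus $\psi$ lies within $O(\bar\rho^{\,p})$ of a vector $\psi'\perp\operatorname{range}(\Upsilon)$. Such a vector satisfies $JJ^\top\psi'=\psi'$ and $\Sigma J^\top\psi'=J^\top\psi'$. It follows that
$$\Psi^\top F\bar z=(\psi,0)+O(\bar\rho^{\,p}),\qquad RF\bar z=g+\tilde O(\bar\rho^{\,p}).$$
Therefore $L_*\bar z=(x,g)+\tilde O(N^{-1/2})$. The linear map $(x,g)\mapsto\bar z$ is an approximate right inverse, and a Neumann series makes it exact. ∎

Let $\Gamma_\bullet=[\Gamma_\circ+\Theta'\ \ \mathcal X]$. Its $i$-th block row is $\tilde O(i^\kappa)$, while the block rows of $\Gamma_s$ decay exponentially. Hence
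$$\Gamma_s^\top\Gamma_\bullet=\tilde O(1). \tag{11}$$
The same bound holds without $\Theta'$, and without the last block row.

**Lemma 6.** With probability at least $1-N^{-c}$, for all $x$ and $g$,
$$\|\underline\Gamma_*(x,g)\|\ge N^c(\|x_\circ\|+\|g\|)+c\|x_s\|.$$

*Proof.* Since $\Theta'=\tilde O(\epsilon)$, it suffices to bound $v=\underline\Gamma x+\underline{\mathcal X}g$ from below. For $\nu=0$ this is (3). Assume $\nu>0$, and choose $\alpha'<\alpha$ with
$$(h+1)\alpha'>1/2,\qquad \kappa(\alpha-\alpha')<\alpha/2.$$
Put $\ell=\lfloor N^{\alpha'}\rfloor$.

*Step 1: windows.* Take $n_w=\lfloor(f-1)/(\ell+q)\rfloor$ windows of block rows $k_b+1,\dots,k_b+\ell$, where $k_b=b(\ell+q)$ and $0\le b<n_w$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\Gamma_\ell)^\perp$, and let $G_b$ be $\Pi$ applied to window $b$ of $\mathcal X$.

On this window, $\Gamma x$ lies in $\operatorname{range}(\Gamma_\ell)$. So does the contribution to $\mathcal X$ of every $\gamma_l$ with $l\le k_b$. Consequently
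$$\|v\|^2\ge\sum_b\|G_bg\|^2,$$
and $G_b$ is a linear function of $\gamma_{k_b+1},\dots,\gamma_{k_b+\ell+q}$, the same function for every $b$. Different $G_b$ are uncorrelated, and $\Omega=\mathbb E\,G_b^\top G_b$ does not depend on $b$.

*Step 2: second moments.* Write $g=(g_0,\dots,g_{q-1})$ with $g_a\in\mathbb R^m$. Define
$$g^{(j)}(z)=\sum_{a<q}g_{a,j}z^a,\qquad \omega_\ell(g)=\sum_{j=1}^m\|\Gamma_\ell\,g^{(j)}(A)K\|_F^2.$$
By Lemma 1,
$$\omega_\ell(g)\gtrsim\ell^{2h+1}\sum_{j,\lambda}\sum_{k\ge h}\|C(A-\lambda I)^kE_\lambda g^{(j)}(A)K\|_F^2.$$

The last sum is a positive definite form in $g$. Indeed, suppose that it vanishes. Observability and the controllability of $(A_\circ,K_\circ)$ then give $(A-\lambda I)^hg^{(j)}(A)E_\lambda=0$ for all $j$ and $\lambda$. So $\pi$ divides each $g^{(j)}$, and $\deg g^{(j)}<q$ forces $g=0$. Thus $\omega_\ell(g)\gtrsim\ell^{2h+1}\|g\|^2$.

Consider the coefficient of the entry $(\gamma_l)_{nj}$ in $\sqrt N\mathcal Xg$. Its $i$-th block is zero for $i\le l-q$. For $i>l$, it is column $n$ of $CA^{i-l-1}g^{(j)}(A)K$. The $q$ blocks in between are $O(\|g\|)$.

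For $\ell/3\le l\le2\ell/3$, let $\phi$ be the restriction of this coefficient to the first window. Its first $\lfloor\ell/4\rfloor$ blocks vanish. Writing $\phi=\Gamma_\ell x'+\Pi\phi$, we get $\|\Gamma_{\lfloor\ell/4\rfloor}x'\|\le\|\Pi\phi\|$, and (3) gives $\|\phi\|\lesssim\|\Pi\phi\|$. Summing over these $l$ and over $n$ and $j$ yields
$$g^\top\Omega g\gtrsim\frac\ell N\,\omega_\ell(g)\gtrsim\frac{\ell^{2h+2}}N\|g\|^2. \tag{12}$$
The same coefficients and Lemma 1 also give
$$\mathbb E\|\mathcal Xg\|^2\lesssim\frac fN\,\omega_f(g)\lesssim(f/\ell)^{2\kappa}g^\top\Omega g. \tag{13}$$

*Step 3: concentration.* Any linear combination $\xi$ of the entries of $\gamma_1,\dots,\gamma_f$ is a centered Gaussian quadratic form. Its symmetric matrix $M_\xi$ satisfies
$$\|M_\xi\|_F\le\|\xi\|_{L^2},\qquad \|M_\xi\|\lesssim\sqrt{f/N}\,\|\xi\|_{L^2}.$$
The second bound follows from Cauchy-Schwarz, since each of the $O(f)$ entries has a matrix of norm $O(N^{-1/2})$.

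The joint cumulant of four such forms is a fixed combination of traces of products of their four matrices. It is therefore $\lesssim(f/N)\prod_{a=1}^4\|\xi_a\|_{L^2}$ in absolute value.

Put $\tilde G_b=G_b\Omega^{-1/2}$. Each of its columns has expected squared norm one. Hence each entry of $\tilde G_b^\top\tilde G_b$ has variance $O(1)$, and its covariance with the same entry for another window is $O(f/N)$. Chebyshev's inequality gives
$$\frac1{n_w}\sum_b\tilde G_b^\top\tilde G_b\succcurlyeq\frac12I,$$
except with probability $O(1/n_w+f/N)$.

*Step 4: conclusion.* We now have $\|\Omega^{1/2}g\|\le2\|v\|$ for all $(x,g)$. By (12), $\|g\|\le N^{-c}\|v\|$. By (13) and hypercontractivity, $\mathcal X\Omega^{-1/2}=\tilde O((f/\ell)^\kappa)$. Using (3),
$$\|x_\circ\|\lesssim f^{-1/2}(\|v\|+\|\mathcal Xg\|)\le N^{-c}\|v\|.$$
Finally, multiplying $v$ by $\underline\Gamma_s^\top$ and using (11) gives $\|x_s\|\lesssim\|v\|$. ∎

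### C. Bounds on Singular Values and System Matrices

Under Assumptions 1 and 2, there are constants $b,c,N_0>0$ such that, for $N\ge N_0$, **the next three theorems hold simultaneously with probability at least $1-N^{-c}$**. This is true for both regressions and all three weights. In the proofs we work on one event on which Lemma 6 holds and all preceding $\tilde O$ bounds hold with a fixed power of $\log N$.

**Theorem 1 (apparent order).** The singular values $\hat\sigma_j$ of $\hat{\mathcal H}W$ satisfy
$$\begin{aligned}
&\hat\sigma_j\ge N^c &&\text{for } j\le n_\bullet,\\
&\log^{-b}N\le\hat\sigma_j\le\log^bN &&\text{for } n_\bullet<j\le n_*,\\
&\hat\sigma_j\le\epsilon\log^bN &&\text{for } j>n_*.
\end{aligned}$$

*Proof.* Let $L_\bullet$ consist of the rows of $L_*$ that multiply $\Gamma_\bullet$. Lemma 4 and (8) give
$$\hat{\mathcal H}W=\Gamma_*L_*W+\tilde O(\epsilon)=\Gamma_\bullet L_\bullet W+\tilde O(1). \tag{14}$$
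By Lemma 5 and (8), both $L_*W$ and $L_\bullet W$ have right inverses that are $\tilde O(1)$. Lemma 6 gives $\sigma_{\min}(\Gamma_*)\ge c$ and $\sigma_{\min}(\Gamma_\bullet)\ge N^c$. Weyl's inequality, applied to both decompositions, proves the claims. ∎

We also need an elementary fact. Suppose $X=GY+\Delta'$, where $G$ has $r$ columns and $Y$ has full row rank. Let $P$ project onto the $r$ leading left singular vectors of $X$. Then $\|(I-P)X\|\le\|\Delta'\|$, so $\|(I-P)G\|\le2\|\Delta'\|\,\|Y^\dagger\|$. Applied to (14), this gives
$$P_{n_*}\Gamma_*=\Gamma_*+\tilde O(\epsilon),\qquad P_{n_\bullet}\Gamma_\bullet=\Gamma_\bullet+\tilde O(1). \tag{15}$$

**Theorem 2 (order $n_*$ suffices).** For the realization of order $n_*$, there are an invertible $T$ and a matrix $B'$ with $\|B'\|\le\log^bN$ such that each of
$$\|T\hat AT^{-1}-A_*\|,\qquad \|\hat CT^{-1}-[C\ \ 0]\|,\qquad \Big\|T[\hat K\ \hat B]-\begin{bmatrix}[K\ B]\\ B'\end{bmatrix}\Big\|,\qquad \|(I-P_{n_*})\Gamma\|$$
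is at most $\epsilon\log^bN$.

*Proof.* Put $\tilde\Gamma=P_{n_*}\Gamma_*$. By (15) and Lemma 6, $\sigma_{\min}(\underline{\tilde\Gamma})\ge c$. Hence $\hat\Gamma=\tilde\Gamma T$ for an invertible $T$. By (10),
$$T\hat AT^{-1}-A_*=\underline{\tilde\Gamma}^\dagger\big(\overline{\tilde\Gamma}-\underline{\tilde\Gamma}A_*\big)=\tilde O(\epsilon).$$
The matrix $\hat CT^{-1}$ is the first block row of $\tilde\Gamma$, which is $[C\ \ 0]+\tilde O(\epsilon)$.

Since $\tilde\Gamma^\dagger\Gamma_*=I$, Lemma 4 gives $T\hat L=\tilde\Gamma^\dagger\hat{\mathcal H}=L_*+\tilde O(\epsilon)$. Take $B'$ to be the first $m$ columns of $RF$. The last bound follows from (15). ∎

**Theorem 3 (smaller orders lose stable modes).** Let $n_s\ge1$ and $1\le r<n_*$. The realization of order $r$ has the following properties.

(a) There is a subspace of $\operatorname{range}(\Gamma_s)$ of dimension $\min\{n_s,\,n_*-r\}$ on which $\|P_rv\|\le N^{-c}\|v\|$.

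(b) If $r\ge n_\bullet$, then $n_\bullet$ eigenvalues of $\hat A$ lie within $N^{-c}$ of $\Lambda$. Fewer than $n_s$ eigenvalues remain for the stable poles.

(c) If $r<n_\bullet$, then all eigenvalues of $\hat A$ lie within $N^{-c}$ of the convex hull of $\Lambda$.

*Proof.* Write $U=U_{n_\bullet}$. By (15) and Lemma 6, $U=P_{n_\bullet}\Gamma_\bullet T'$ for an invertible $T'$ with $\|T'\|\le N^{-c}$. Then (10), (11) and (15) give
$$\Gamma_s^\top U=O(N^{-c}),\qquad \overline U=\underline UA'+O(N^{-c}), \tag{16}$$
where $A'=T'^{-1}\operatorname{diag}(A_\circ,A_g)T'$. The first block row of $U$ is also $O(N^{-c})$.

(a) Use the first relation in (16) and $\sigma_{\min}(\Gamma_s)\gtrsim1$. If $r\le n_\bullet$, all of $\operatorname{range}(\Gamma_s)$ qualifies. Otherwise, restrict to the vectors orthogonal to the remaining $r-n_\bullet$ columns of $U_r$.

(b) By (10), (15) and the Cayley-Hamilton theorem, the last block row of $\tilde\Gamma$ is a fixed linear combination of the preceding $n_*$ block rows, up to $\tilde O(\epsilon)$. Since $\sigma_{\min}(\underline{\tilde\Gamma})\ge c$, every $v\in\operatorname{range}(\tilde\Gamma)$ satisfies $\|v\|\lesssim\|\underline v\|$.

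Hence $\sigma_{\min}(\underline U_r)\ge c$ for all $r\le n_*$, and $\hat A$ is similar to the bounded matrix $\underline U_r^\dagger\overline U_r$. For $r\ge n_\bullet$, (16) shows that this matrix is within $O(N^{-c})$ of a block upper triangular matrix with leading block $A'$. The eigenvalue perturbation bound proves (b).

(c) Let $Y=\underline U^\top\underline U$, so that $cI\preccurlyeq Y\preccurlyeq I$. By (16), $A'$ is bounded and
$$A'^\top YA'=\overline U^\top\overline U+O(N^{-c})=I+O(N^{-c}).$$
Since $|\det A'|=1$, we get $\det Y=1+O(N^{-c})$. Together with $Y\preccurlyeq I$, this forces $Y=I+O(N^{-c})$. Thus $A'$ is within $O(N^{-c})$ of an orthogonal matrix $A''$.

The eigenvalues of $A''$ lie within $N^{-c}$ of $\Lambda$. As $A''$ is normal, its numerical range lies within $N^{-c}$ of the convex hull of $\Lambda$. Finally, $\underline U_r^\dagger\overline U_r$ equals the leading $r\times r$ block of $A''$ up to $O(N^{-c})$. Its eigenvalues therefore lie within $O(N^{-c})$ of that numerical range. ∎

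The theorems have the following consequences.

1. **The required order is exactly $n_*$.** Suppose the system has a stable mode, and fix $r$. The largest angle between a vector of $\operatorname{range}(\Gamma_f)$ and the estimated subspace tends in probability to $0$ if $r\ge n_*$. It tends to a right angle if $r<n_*$.

2. **The surplus states cancel.** At order $n_*$, the characteristic polynomial of $\hat A$ converges in probability to $\det(zI-A)\,\pi(z)^{n_u+n_y}$. The additional modes are unobservable in the limit. For each fixed $j$, the estimate $\hat C\hat A^j[\hat K\ \hat B]$ converges to $CA^j[K\ B]$ at rate $\epsilon$, up to logarithms.

3. **The Jordan structure need not be known.** With probability at least $1-N^{-c}$, exactly $n_*$ singular values exceed $e^{-\sqrt{\log N}}$. For $\alpha>1/(2\kappa)$, counting them overestimates the system order and yields a consistent model.

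4. **The effect occurs in simple systems.** Take a single-input single-output system with a double integrator and two stable poles, and let $1/4<\alpha<2/5$. Then $n_x=4$ and $n_*=6$. At order 4, all four estimated poles converge to 1. At order 6, both stable poles are recovered. With a triple integrator instead, $n_*-n_x$ equals $0$, $2$ and $4$ on the intervals $(0,\tfrac16)$, $(\tfrac16,\tfrac14)$ and $(\tfrac14,\tfrac27)$, respectively.

## V. Discussion and Future Work

For a marginally stable system, the bank of ARX models accumulates sample covariances along the future horizon. The accumulated error acts as a finite number of additional modes, which the SVD ranks above the stable ones. Counting these modes determines the truncation order and gives consistency where the robustness conditions of [7] and [8] fail. Several questions remain.

1. **Other horizons.** The critical exponents $\alpha=1/(2j)$ are not treated. The upper limit on $\alpha$ comes from the remainder in Lemma 3, and we do not claim that it is sharp.
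2. **Accuracy.** The order $n_*$ is exact, but (5) is only an upper bound, and we have not tracked the constants or logarithmic factors. The results do not say that long horizons are preferable. They describe the realization step when a long horizon is used.
3. **Left weighting.** The N4SID and MOESP weights leave $n_*$ unchanged. The left weight of CVA acts directly on the accumulated noise and is not covered here.
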